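# Accuracy Limits of Local Likelihood Approximation for a Distributed System

Claude

*Autonomous unpublished manuscript*

## Abstract

A model can be fitted on a distributed system in one round if every worker reports its maximum likelihood estimator and the derivatives of its log-likelihood at that point, up to order $m$. Simple averaging ($m=1$), distributed least squares approximation ($m=2$) and recent cubic methods ($m=3$) all work this way. We determine how accurately any rule can recover the parameter from such reports. Suppose there are $K$ workers of size $n$, the total size is $N=Kn$, and $K$ grows at any polynomial rate in $n$. Then, for every $m$, the minimax error over regular likelihood models has exact order
$$N^{-1/2}+n^{-\lfloor m/2\rfloor-1}.$$
An explicit estimator computed on the master attains this rate. Adding workers cannot reduce the second term, because two parameter values at that distance can generate almost identically distributed reports. Hence no fixed order replaces the pooled data, and passing from an even order to the next odd order never improves the minimax rate. The limit $n^{-2}$ for $m=2$ already occurs in probit regression under arbitrarily mild heterogeneity. In logistic regression, if only one adjusted coefficient and its standard error are reported, no method improves on the $1/n$ bias of averaging by any power of $n$ in the worst case.

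**KEY WORDS:** Distributed System; Least Squares Approximation; Meta-Analysis; Minimax Rate.

## 1 Introduction

Large datasets are often held in pieces that cannot be brought together. The pieces may sit on the workers of a computing cluster, in hospitals that may not release records, or behind published studies. A master then has to estimate the parameter from short reports. The most natural report describes the local log-likelihood near its maximum, and standard software already produces its first two terms, namely the estimate and the observed information.

Zhu, Li and Wang (2021) built distributed least squares approximation (DLSA) on this report. Their master replaces each local loss by a quadratic form and minimizes the sum. The result is as efficient as the global estimator, even under heterogeneous covariates, provided that $K=o(n)$. Here $K$ is the number of workers and $n$ is the local sample size. For larger $K$ they use further rounds of communication. Closely related results were obtained by Lin and Xi (2011) for estimating equations and by Lin and Zeng (2010) for meta-analysis.

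Attempts to admit more workers within one round fall into two groups. The first group has the workers compute a bias correction from their raw data. Zhang, Duchi and Wainwright (2013) and Gu and Chen (2022) reach about $n^2$ workers in this way. The second group keeps the local approximation and raises its order. For example, Montagnani, Coolen and Jonker (2026) transmit third derivatives; see also Zhang (2026).

The known impossibility results concern weighted averages (Rosenblatt and Nadler, 2016; Tepavčević, Jakovetić and Savić, 2026) or messages with few bits (Duchi et al., 2014; Salehkaleybar, Sharifnassab and Golestani, 2021). They leave a basic question open. A master with very many reports can learn their distribution almost perfectly. Can it use that distribution to remove the bias, or is the required information absent from the reports?

We answer this question for approximations of every order $m$. The answer is summarized below, with $N=Kn$.

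| Order $m$ | $1$ | $2$ or $3$ | $4$ or $5$ | $2r$ or $2r+1$ |
|---|---|---|---|---|
| Error that more workers cannot remove | $n^{-1}$ | $n^{-2}$ | $n^{-3}$ | $n^{-r-1}$ |
| The rate $N^{-1/2}$ is attainable if and only if | $K=O(n)$ | $K=O(n^3)$ | $K=O(n^5)$ | $K=O(n^{2r+1})$ |

The argument has three steps.

1. For even $m$, the master combines the score of the approximate likelihood with one of its derivatives of order $m+1$. The leading unreported term affects both, and it cancels in the right combination.

2. Adding a multiple of $(\theta-\hat\theta_k)^{2r+2}$ to a local loss leaves the report unchanged but moves the true parameter. We show that the altered loss can be made, to any polynomial accuracy, the negative log-likelihood of $n$ independent observations.

3. In a fixed textbook model the loss cannot be altered. We instead let the covariate distribution vary across workers, and we cancel the evidence for a shift of the parameter order by order.

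The first two steps give the minimax rate. In particular, the DLSA report supports $\sqrt N$-consistent estimation exactly when $n\gtrsim N^{1/4}$, and third derivatives do not enlarge this range. The third step gives lower bounds for probit and logistic regression.

Several tools are classical. Higher derivatives of the likelihood go back to Bhattacharyya (1946), and Waterman and Lindsay (1996) used them to remove the effect of nuisance parameters. The orders of the cumulants of a smooth function of means are due to James and Mayne (1962); see also Bhattacharya and Ghosh (1978). Our density formula for a local estimator is of the type in Skovgaard (1990). Lower bounds by moment matching appear in Lepski, Nemirovski and Spokoiny (1999).

Section 2 gives the setting and the estimator. Section 3 presents the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Local approximation on distributed systems

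### 2.1 Model and Notations

Worker $k$ holds $n_k$ observations $Z_i=(X_i,Y_i)$, $i\in\mathcal S_k$. Write $N=\sum_kn_k$ and $n=N/K$. The response has conditional density $f(y\mid x,\theta_0)$, where $\theta_0\in\Theta\subset\mathbb R^p$ and $p$ is fixed. Define
$$\mathcal L_k(\theta)=-n^{-1}\sum_{i\in\mathcal S_k}\log f(Y_i\mid X_i,\theta),\qquad \hat\theta_k\in\arg\min_{\Theta}\mathcal L_k .$$
Let $J_k=\nabla^2\mathcal L_k(\hat\theta_k)$, $H_k=E\nabla^2\mathcal L_k(\theta_0)$ and $\Sigma=(K^{-1}\sum_kH_k)^{-1}$. The global maximum likelihood estimator has asymptotic covariance $\Sigma/N$.

The *summary of order $m$* consists of $\hat\theta_k$ and the tensors $\nabla^j\mathcal L_k(\hat\theta_k)$, $2\le j\le m$. All numbers are transmitted exactly. The summary determines the Taylor polynomial
$$\mathcal P_k(\theta)=\sum_{j=2}^m\frac1{j!}\nabla^j\mathcal L_k(\hat\theta_k)\big[(\theta-\hat\theta_k)^{\otimes j}\big].$$
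Throughout, $r=\lfloor m/2\rfloor$ and $n\to\infty$. The constants in the following conditions do not depend on $k$, $K$ or $n$.

- **(C1) (Parameter Space)** $\Theta$ is a fixed compact convex set containing the ball of radius $c$ about $\theta_0$. Also $c\le n_k/n\le1/c$.
- **(C2) (Covariates Distribution)** The observations are independent, and $X_i\sim F_k$ for $i\in\mathcal S_k$.
- **(C3) (Identifiability)** $E\{\mathcal L_k(\theta)-\mathcal L_k(\theta_0)\}\ge c\|\theta-\theta_0\|^2$ on $\Theta$.
- **(C4) (Bartlett Identities)** $E\{\partial_\theta^\gamma f(Y_i\mid X_i,\theta_0)/f(Y_i\mid X_i,\theta_0)\}=0$ for $1\le|\gamma|\le m+1$.
- **(C5) (Smoothness)** $\log f$ has $m+3$ continuous derivatives in $\theta$. Those of orders $1,\dots,m+3$ are bounded on $\Theta$ by $M(Z_i)$, where $EM(Z_i)^q\le C_q$ for every $q$.

Condition (C2) allows heterogeneous covariates. Condition (C4) holds whenever $\int f\,dy=1$ can be differentiated under the integral. Logistic, probit and Poisson regression with bounded, uniformly nondegenerate covariates satisfy (C3)–(C5).

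### 2.2 Corrected Aggregation

For $m=1$, the average of the $\hat\theta_k$ has error $O(N^{-1/2}+n^{-1})$ by Lemma 1 in Appendix A.1. For $m\ge2$, define
$$\psi_k(\theta)=n^{-1}e^{n\mathcal P_k(\theta)}\,\mathcal D_k\nabla e^{-n\mathcal P_k(\theta)},\qquad
\mathcal D_k=\begin{cases}1,& m\text{ odd},\\[2pt] 1-\dfrac1{r!}\Big\{\dfrac{\operatorname{tr}(J_k^{-1}\nabla^2)}{2n}\Big\}^r,& m\text{ even}.\end{cases}\tag{2.1}$$
We replace $J_k^{-1}$ by zero if $\lambda_{\min}(J_k)<1/n$. The function $\psi_k$ is a polynomial in $\theta$ that the master can compute. For $m=2$ it is
$$\psi_k(\theta)=\tfrac12J_k(\hat\theta_k-\theta)\big\{p+4-n(\hat\theta_k-\theta)^\top J_k(\hat\theta_k-\theta)\big\}.$$
Set $\sigma_m=1$ for odd $m$, and $\sigma_m=1+\prod_{j=1}^r\{1+p/(2j)\}$ for even $m$.

**Proposition 1.** *Assume (C1)–(C5) with $m\ge2$. Uniformly in $k$,*
$$E\psi_k(\theta_0)=O(n^{-r-1}),\quad E\nabla\psi_k(\theta_0)=-H_k+O(n^{-1/2}),\quad n\operatorname{cov}\psi_k(\theta_0)=\sigma_mH_k+O(n^{-1/2}).$$

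The proof is given in Appendix A.2. For even $m$, it shows that the mean without $\mathcal D_k$ is in general of order $n^{-r}$. The correction thus gains a factor $n$ with no extra communication.

The master starts from the DLSA estimator $\theta^{(0)}=(\sum_kJ_k)^{-1}\sum_kJ_k\hat\theta_k$ and computes
$$\theta^{(j+1)}=\theta^{(j)}+\Big(\sum_kJ_k\Big)^{-1}\sum_k\psi_k(\theta^{(j)}),\qquad j=0,\dots,m-1.\tag{2.2}$$
Let $\check\theta$ be the projection of $\theta^{(m)}$ onto $\Theta$, or any point of $\Theta$ if $\sum_kJ_k$ is singular.

**Theorem 1 (Attainable Accuracy).** *Assume (C1)–(C5) with $m\ge2$. For every $K\ge1$ we have $\sqrt N(\check\theta-\theta_0)=V+B$, where*
$$EV=0,\qquad\operatorname{cov}V=\sigma_m\Sigma+O(n^{-1/2}),\qquad (E\|B\|^2)^{1/2}=O\big(K^{-1/2}+n^{-1/2}+\sqrt N\,n^{-r-1}\big).$$
*If $K\to\infty$ and $K=o(n^{2r+1})$, then $\sqrt N\,\Sigma^{-1/2}(\check\theta-\theta_0)\to_dN(0,\sigma_mI_p)$.*

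The proof is given in Appendix A.3. The estimator is fully efficient for odd $m$. The even order just below attains the same rate, with a known variance factor.

## 3 Limits of one-round aggregation

### 3.1 The Minimax Rate

Take $n_k=n$ and $\Theta=[-1/2,1/2]^p$. Let $\mathcal M$ be the class of configurations $(f,\theta_0,F_1,\dots,F_K)$ satisfying (C1)–(C5). The constant $c$ is fixed small enough and the $C_q$ large enough, depending only on $p$ and $m$.

**Theorem 2 (Minimax Rate).** *Let $m\ge1$ and $A>0$. There is $\tau>0$ such that, for all large $n$, the class $\mathcal M$ contains two configurations with the following properties.*

*a. They share the same $f$, and in each of them $F_1=\dots=F_K$.*

*b. Their true parameters are $0$ and $\tau n^{-r-1}e_1$.*

*c. The two laws of a worker's summary of order $m$ are within $n^{-A-1}$ in total variation.*

*Consequently, uniformly over $1\le K\le n^A$,*
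$$\inf_T\sup_{\mathcal M}\big(E\|T-\theta_0\|^2\big)^{1/2}\asymp N^{-1/2}+n^{-\lfloor m/2\rfloor-1},\tag{3.1}$$
*where $T$ ranges over all functions of the $K$ summaries.*

The proof is given in Appendix B. The master may know the model, and the workers may be identically distributed. It only needs to be ignorant of their covariate distribution.

**Remark 1.** One of the two parameter values is zero. Theorem 2 therefore also limits testing and variable selection. No penalty or information criterion based on the summaries can reliably separate a zero coefficient from one of size $\tau n^{-r-1}$ over $\mathcal M$. The pooled data do so as soon as $K/n^{2r+1}\to\infty$.

### 3.2 Binary Regression with Heterogeneous Covariates

The model behind Theorem 2 is constructed for the purpose and depends on $n$. We next show that accuracy limits also arise in standard models. Let
$$P(Y=1\mid O,X)=\mathsf p(O+X^\top\theta_0),\qquad\theta_0\in[-1/4,1/4]^p,$$
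where $\mathsf p$ is the standard normal or the logistic distribution function. The offset $O$ is a covariate whose coefficient is known.

Fix a law $F_0$ of $(O,X)$ with a smooth, compactly supported density that is invariant under $X\mapsto-X$. Let $\mathcal F_\delta$ consist of the laws within total variation $\delta$ of $F_0$ that are supported within distance one of its support. For small $\delta$, Conditions (C1)–(C5) hold uniformly. The suprema below are over $\theta_0$ and $F_1,\dots,F_K\in\mathcal F_\delta$.

**Theorem 3 (Estimate and Information Matrix).** *Consider probit regression with any $p\ge1$ and any $\delta>0$. There is $c_0>0$ such that, for every $A>0$, all large $n$ and all $K\le n^A$, every function $T$ of $(\hat\theta_k,J_k)_{k\le K}$ satisfies*
$$\sup P\big(\|T-\theta_0\|\ge c_0n^{-2}\big)\ge1/3 .$$

The proof is given in Appendix C.4. Thus $\check\theta$ with $m=2$ is rate optimal within this single model, however mild the heterogeneity.

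Published studies usually report less than DLSA requires. They give one coefficient, adjusted for other covariates, and its standard error.

**Theorem 4 (One Coefficient and Its Standard Error).** *Consider logistic or probit regression with $p\ge2$. Fix $\delta,A,\gamma_0>0$. For all large $n$ and all $K\le n^A$, every function $T$ of $(\hat\theta_{k,1},(J_k^{-1})_{11})_{k\le K}$ satisfies*
$$\sup P\big(|T-\theta_{0,1}|\ge n^{-1-\gamma_0}\big)\ge1/3 .$$

The proof is given in Appendix C.5. For these reports, plain averaging already has the optimal exponent. With the whole estimate and the whole matrix, Theorem 1 lowers the limit from $n^{-1}$ to at most $n^{-2}$.

## 4 Concluding remarks

A local approximation of order $m$ determines the parameter up to $n^{-\lfloor m/2\rfloor-1}$ and, in the worst case, no further. This accuracy is attained by a polynomial estimating equation on the master. For $m=2$, the restriction $K=o(n)$ is a property of the DLSA weighting as far as rates are concerned. The restriction $K=O(n^3)$ is a property of the report itself.

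Several questions remain. First, the lower bounds concern the stated summaries, and they do not apply to workers that send other statistics. Second, a particular model can be easier than the class $\mathcal M$. For example, Gaussian linear regression with known variance has no such limit at $m=2$. For logistic regression with the full matrix, we have proved only the upper bound. Third, we keep $p$ fixed, and the lower bounds take $K$ polynomial in $n$. It would be interesting to remove either restriction.

## Appendix A

In all appendices $\epsilon=n^{-1/2}$. We write $W=O_*(a)$ if $\|W\|_{L^q}=O(a)$ for every $q$. A quantity is *negligible* if it is $O(n^{-q})$ for every $q$. Other new notation is local to each appendix.

### Appendix A.1: Stochastic Expansions

We drop the index $k$. Put $U=\sqrt n(\hat\theta-\theta_0)$ and $s=-\sqrt n\nabla\mathcal L(\theta_0)$. Let $S$ collect the entries of $\sqrt n(\nabla^j\mathcal L-E\nabla^j\mathcal L)(\theta_0)$ for $1\le j\le m+2$. The conditions give $S=O_*(1)$, $Es=0$ and $\operatorname{cov}s=H\succeq2cI$.

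**Lemma 1.** *(a) $U=O_*(1)$. Off an event of negligible probability, $\nabla\mathcal L(\hat\theta)=0$ and $J\succeq cI$.*

*(b) Up to $O_*(\epsilon^{m+1})$, the error $\hat\theta-\theta_0$ is a polynomial in $\epsilon S$ with bounded coefficients and lowest term $\epsilon H^{-1}s$. If $g(J)$ is a fixed polynomial in the entries of $J^{-1}$, the same holds for $g(J)$, with constant term $g(H)$.*

*(c) An odd monomial in $S$ has mean $O(\epsilon)$. The mean of an even monomial is within $O(\epsilon^2)$ of its value under $N(0,\operatorname{cov}S)$.*

*Proof.* By (C3) and the definition of $\hat\theta$,
$$c\|\hat\theta-\theta_0\|\le\sup_\Theta\|\nabla(\mathcal L-E\mathcal L)\|.$$
The Sobolev embedding $W^{1,q}\subset L^\infty$ for $q>p$ and the Marcinkiewicz–Zygmund inequality show that the right side is $O_*(\epsilon)$. Hence also $J-H=O_*(\epsilon)$, and (a) follows.

With $d=\hat\theta-\theta_0$, Taylor expansion of the score equation gives $Hd=\epsilon s+Q(d,\epsilon S)+O_*(\epsilon^{m+1})$. Here $Q$ is a polynomial with no term of degree below two. Repeated substitution proves (b) for $d$, and Taylor expansion then proves it for $J$ and $g(J)$.

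The cumulants of $S$ of order $j$ are $O(\epsilon^{j-2})$, so (c) follows from the moment–cumulant formula. ∎

### Appendix A.2: Proof of Proposition 1

Define
$$\Lambda(v)=n\{\mathcal L(\theta_0+\epsilon v)-\mathcal L(\theta_0)\},\qquad\Pi(v)=n\{\mathcal P(\theta_0+\epsilon v)-\mathcal P(\theta_0)\},\qquad\Psi(v)=\sqrt n\,\psi(\theta_0+\epsilon v).$$
Expansions in $v$ refer to the derivatives at $v=0$ of order at most $m+1$. Let $R_j(w)=\nabla^{j}\mathcal L(\hat\theta)[w^{\otimes j}]/j!$. Taylor's theorem at $\hat\theta$ gives
$$\Lambda(v)-\Pi(v)=\sum_{j=m+1}^{m+2}\epsilon^{j-2}\{R_j(v-U)-R_j(-U)\}+O_*(\epsilon^{m+1}).\tag{A.1}$$
Let $T(w)=E\nabla^{m+1}\mathcal L(\theta_0)[w^{\otimes(m+1)}]/(m+1)!$. For the first claim we must show that $E\Psi(0)=O(\epsilon^{2r+1})$.

**Step 1. The mean for odd $m$.** By (A.1),
$$\Psi(0)=s+\epsilon^{m-1}\nabla T(-H^{-1}s)+O_*(\epsilon^m).$$
The polynomial $\nabla T$ is odd. Lemma 1(c) gives $E\Psi(0)=O(\epsilon^m)=O(\epsilon^{2r+1})$.

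**Step 2. The mean for even $m$.** Let $g$ be as in Lemma 1(b). We first show that
$$E\{g(J)\,\partial^\gamma e^{-\Lambda}(0)\}=O(\epsilon^{m+1})\qquad\text{for }|\gamma|=m+1.\tag{A.2}$$
Since $\partial^\gamma e^{-\Lambda}(0)=O_*(1)$, we may replace $g(J)$ by a monomial in $\epsilon S$, say of degree $j$. That monomial is $n^{-j}$ times a sum of $n_k^j$ products, each involving at most $j$ observations. Also,
$$\partial^\gamma e^{-\Lambda}(0)=\epsilon^{m+1}\,\frac{\partial_\theta^\gamma\prod_if(Y_i\mid X_i,\theta_0)}{\prod_if(Y_i\mid X_i,\theta_0)} .$$
Expand the numerator by Leibniz's rule. By (C4), a term contributes to the mean of a given product only if every derivative falls on one of its observations. There are boundedly many such terms, each with bounded mean. This proves (A.2).

Next, (A.1) and Lemma 1(b) give
$$g(J)(e^{-\Pi}-e^{-\Lambda})=e^{v^\top s-v^\top Hv/2}\Big[\epsilon^{m-1}g(H)\{T(v-H^{-1}s)+T(H^{-1}s)\}+\epsilon^mQ(v,S)\Big]+O_*(\epsilon^{m+1}),$$
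where $Q$ is a polynomial that is even in $(v,S)$ jointly. Apply $\partial^\gamma$ at $v=0$ with $|\gamma|\in\{1,m+1\}$. The term containing $Q$ becomes odd in $S$, and the leading term becomes even. By Lemma 1(c), we may drop the former and treat $s$ as Gaussian in the latter.

Under the tilt $e^{v^\top s-v^\top Hv/2}$, the vector $H^{-1}s$ is $N(v,H^{-1})$. So $T(v-H^{-1}s)$ has mean zero, and $T(H^{-1}s)$ has mean $e^{\Delta/2}T(v)$, where $\Delta=\operatorname{tr}(H^{-1}\nabla^2)$.

The first-order derivative in (2.1) has a constant coefficient, and $Es=0$. The derivatives of order $m+1$ are covered by (A.2). Hence
$$E\Psi(0)=\epsilon^{m-1}\Big(1-\frac{\Delta^r}{2^rr!}\Big)\nabla e^{\Delta/2}T\Big|_{v=0}+O(\epsilon^{m+1}).$$
The polynomial $T$ is homogeneous of degree $2r+1$. Each of the two terms therefore equals $\nabla\Delta^rT/(2^rr!)$, and they cancel.

**Step 3. Derivative and covariance.** Let $\mathcal D=1$ for odd $m$ and $\mathcal D=1-\Delta^r/(2^rr!)$ for even $m$. The coefficients of the polynomial $d\mapsto\Psi(d)$ are $O_*(1)$. They are within $O_*(\epsilon)$ of those of
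$$\mathcal D\nabla_v\exp\{v^\top(s-Hd)-v^\top Hv/2\}\big|_{v=0}.$$
For $s\sim N(0,H)$, this has mean $-Hd$ plus, for even $m$, a term of degree $2r+1$ in $d$. This gives the second claim.

Its Gaussian covariance at $d=0$ is obtained by applying $\mathcal D\nabla$ in both arguments of $e^{v^\top Hv'}$. After a linear change of variables we may take $H=I$. The identity $\Delta(v_1\|v\|^{2j})=2j(2j+p)v_1\|v\|^{2j-2}$ then yields $\sigma_mI$. ∎

### Appendix A.3: Proof of Theorem 1

Bars denote averages over $k$. Put $a=K^{-1/2}+\epsilon$ and $b=K^{-1/2}+\epsilon^{2r+1}$. By independence and Proposition 1,
$$\bar\Psi(0)=O_*(b),\qquad\nabla\bar\Psi(0)+\bar J=O_*(a),\qquad\bar J=\Sigma^{-1}+O_*(\epsilon).$$
Since $\bar J-E\bar J=O_*(N^{-1/2})$, the event $\lambda_{\min}(\bar J)<c$ has probability $O(N^{-q})$ for every $q$. We may ignore it because $\Theta$ is bounded.

Let $d_j=\sqrt n(\theta^{(j)}-\theta_0)$. Lemma 1 gives $E(J_kU_k)=O(\epsilon)$, so $d_0=O_*(a)$. The coefficients of $\bar\Psi$ are $O_*(1)$. Thus, whenever $d_j=O_*(a)$, equation (2.2) gives
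$$d_{j+1}=\bar J^{-1}\bar\Psi(0)+O_*(a)\|d_j\| .$$
By induction, $d_m=\Sigma\bar\Psi(0)+O_*(ab+a^{m+1})$. Note that $a^{m+1}=O(K^{-1}+\epsilon^{2r+1})$.

Define $V=\Sigma K^{-1/2}\sum_k\{\Psi_k(0)-E\Psi_k(0)\}$. Then
$$\sqrt N(\theta^{(m)}-\theta_0)=\sqrt K\,d_m=V+O_*(a+\sqrt K\epsilon^{2r+1}),$$
and $\sqrt K\epsilon^{2r+1}=\sqrt Nn^{-r-1}$. Projection onto $\Theta$ moves $\theta^{(m)}$ by at most $\|\theta^{(m)}-\theta_0\|^2/c$, which the remainder absorbs. Proposition 1 gives $\operatorname{cov}V$, and Lyapunov's theorem gives the normal limit. ∎

## Appendix B

### Appendix B.1: Representing a Statistic as a Sample Mean

Let $\xi\sim N(0,I_M)$, with density $\phi$.

**Lemma 2.** *Fix $M$ and $L$. Let $\Gamma:\mathbb R^M\to\mathbb R^M$ be a smooth map, possibly depending on $n$. Suppose $\Gamma-\mathrm{id}$ and its derivatives up to order $6L+1$ are bounded by a sufficiently small constant $\tau'$. Then there is a density $\nu$ with $|\nu/\phi-1|\le C\tau'$ such that the mean of $n$ independent draws from $\nu$ has the same moments as $\Gamma(\epsilon\xi)$ up to order $3L$, and is within $O(\epsilon^L)$ of it in total variation.*

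*Proof.* Expand $\Gamma$ to degree $6L$. A joint cumulant of $j$ monomials in $\epsilon\xi$ is a sum over the pairings of their factors that connect all $j$ monomials. Such a pairing has at least $j-1$ pairs, and each pair contributes at most $1/n$. Hence, for $j\le3L$, the tensors $n^{j-1}\operatorname{cum}_j\Gamma(\epsilon\xi)$ are within $O(\tau')$ of the cumulants of $\phi$.

Choose smooth compactly supported functions $e_\gamma$ with $\int y^{\gamma'}e_\gamma\,dy=1\{\gamma=\gamma'\}$ for $|\gamma|,|\gamma'|\le3L$. For suitable $a_\gamma=O(\tau')$, the density $\nu=\phi+\sum_{\gamma\ne0}a_\gamma e_\gamma$ has exactly these tensors as its cumulants. This gives the equality of moments.

Standardize $\Gamma(\epsilon\xi)$ and the sample mean by their common mean and covariance, and call the results $W$ and $W'$. Both are uniformly sub-Gaussian. We claim that on $\|w\|\le\log n$ each density equals $\phi$ times a polynomial of degree at most $3L$ with bounded coefficients, up to $O(\epsilon^{L+1})$.

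For $W$, the change of variables formula gives the log-density
$$\log\phi(w)+\sum_{j=1}^L\epsilon^jP_j(w)+O\{\epsilon^{L+1}(1+\|w\|)^{L+3}\},\qquad\deg P_j\le j+2,$$
and we exponentiate. For $W'$, the claim is the local Edgeworth expansion (Bhattacharya and Rao, 1976, Section 19). Its Fourier proof needs bounded moments and a bound such as $|\hat\nu(\zeta)|\le(1+c\|\zeta\|^2)^{-1}$. Both hold uniformly, since $\nu$ lies in a compact finite-dimensional family of Schwartz densities.

Let $P$ be the difference of the two polynomials. Equality of moments gives $\int w^\gamma P\phi\,dw=O(\epsilon^L)$ for $|\gamma|\le3L$. The Gram matrix of these monomials is invertible, so the coefficients of $P$ are $O(\epsilon^L)$. The total variation bound follows. ∎

### Appendix B.2: Proof of Theorem 2

It suffices to treat $p=1$, since further coordinates can be independent normal means. Put $q=2r+2>m$ and $\theta_1=\tau\epsilon^q$. Let $L$ be a large even integer and $M=q+L$. The constant $\tau$ is chosen small after $L$ is fixed.

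**Step 1. A family of models.** Let $\eta(s)=(s,\dots,s^M)^\top$, and identify $y\in\mathbb R^M$ with the polynomial $y(s)=y^\top\eta(s)$. For a density $\nu$ with $1/2\le\nu/\phi\le2$, define
$$f_\nu(y\mid s)=e^{y(s)-\Lambda_\nu(s)}\nu(y),\qquad\Lambda_\nu(s)=\log\int e^{y(s)}\nu(y)\,dy,\qquad|s|\le1/2 .$$
The local loss is $\Lambda_\nu-\bar Y$ up to a constant, where $\bar Y$ is the sample mean.

Every exponential tilt of $\nu$ is within a factor four of a normal density with identity covariance. Its covariance is thus at least $I/4$, which gives (C3). Condition (C4) is immediate. Condition (C5) holds with constants free of $M$, because $\sum_jj^{m+3}2^{-j}<\infty$.

The first configuration has $\nu=\phi$ and true value $\theta_1$. Thus $\bar Y=\eta(\theta_1)+\epsilon\xi$ and $\Lambda:=\Lambda_\phi=\|\eta\|^2/2$, with $\Lambda''\ge1$. For $y$ near zero, let $t(y)$ be the minimizer of $\Lambda-y$. Then $t(\eta(s))=s$ for small $s$, and $\nabla t(0)=e_1$. Extend $t$ to a smooth compactly supported function.

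**Step 2. A change that the summary does not show.** Put
$$V=\epsilon^{-1}\big\{t\big(\eta(s)+\eta(\theta_1)+\epsilon\xi\big)-s\big\}.$$
This is smooth in $(s,\tau,\epsilon)$ near the origin, with derivatives polynomially bounded in $\xi$. Also $|\epsilon^{q-2}V^q|\le C(1+\|\xi\|^2)$. Consider the equation
$$E\exp(-g\,\epsilon^{q-2}V^q)=\exp\{-\epsilon^{-2}\eta(s)^\top\eta(\theta_1)\}\tag{B.1}$$
in the scalar unknown $g$. Subtract one from both sides and divide by $\epsilon^{q-2}$. Both sides then become smooth in $(g,s,\tau,\epsilon)$ near the origin. The $g$-derivative of the left side at the origin is $-E\xi_1^q\ne0$.

The implicit function theorem gives a smooth solution $g(s,\tau,\epsilon)$, which vanishes when $s=0$ or $\tau=0$. Let $G(s)$ be its Taylor polynomial of degree $L$ in $s$. Then $G(0)=0$ and the coefficients of $G$ are $O(\tau)$. Define $\tilde Y\in\mathbb R^M$ by
$$\tilde Y(s)=\bar Y(s)-G(s)\{s-t(\bar Y)\}^q .$$
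Shifting the mean of the Gaussian vector $\bar Y$ by $\eta(s)$ and using (B.1), we obtain for $|s|\le\epsilon$
$$Ee^{n\{\tilde Y(s)-\Lambda(s)\}}=e^{n\eta(s)^\top\eta(\theta_1)}E\exp\{-G(s)\epsilon^{q-2}V^q\}=1+O(\epsilon^L).\tag{B.2}$$
This is the identity that a likelihood ratio satisfies when the true value is zero.

**Step 3. The second configuration.** We have $\tilde Y=\Gamma(\epsilon\xi)$, where $\Gamma$ satisfies Lemma 2 with $\tau'=O(\tau)$. Let $\nu$ be the resulting density and $\bar Y'$ the mean of $n$ draws from it. The second configuration is $f_\nu$ with true value $0$.

Put $w=\Lambda_\nu-\Lambda$. Each derivative of $w$ is $O(\tau)$ on $\Theta$, and $e^{nw(s)}=Ee^{n\{\bar Y'(s)-\Lambda(s)\}}$.

For $|s|\le\epsilon$, the variables $n\tilde Y(s)$ and $n\bar Y'(s)$ have the same bounded mean and are uniformly sub-Gaussian. By Lemma 2 and the Cauchy–Schwarz inequality, their exponential moments differ by $O(\epsilon^{L/2})$. So (B.2) gives $w(s)=O(\epsilon^{L/2})$ on $[-\epsilon,\epsilon]$.

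Taylor's theorem and the equivalence of norms on polynomials now give $w^{(j)}(0)=O(\epsilon^{L/2-j})$ for $j\le L/2$. Hence, for such $j$,
$$w^{(j)}(s)=O\{(\epsilon\log n)^{L/2-j}\}\qquad\text{when }|s|\le C\epsilon\log n .\tag{B.3}$$

**Step 4. Coupling the summaries.** Write $t=t(\bar Y)$, and let $w_t$ be the Taylor polynomial of $w$ at $t$ of degree $m$. Define $Y^\dagger=\tilde Y+w_t-w_t(0)$. Then
$$\Lambda_\nu(s)-Y^\dagger(s)=\Lambda(s)-\bar Y(s)+G(s)(s-t)^q+\{w(s)-w_t(s)\}+w_t(0).$$
On the event $\|\xi\|\le\log n$, both $\Lambda_\nu-Y^\dagger$ and $\Lambda-\bar Y$ are strictly convex. Their derivatives of orders $1,\dots,m$ agree at $t$. They therefore have the same summary of order $m$.

On this event, (B.3) shows that $\sqrt n(Y^\dagger-\tilde Y)$ and its derivative in $\xi$ are $O(\epsilon^{L/2-m-2})$. The vector $\sqrt n\,\tilde Y$ is a uniformly bi-Lipschitz function of $\xi$, and its density has a bounded gradient. By a change of variables, $Y^\dagger$ is within $O(\epsilon^{L/2-m-3})$ of $\tilde Y$ in total variation, and hence also of $\bar Y'$. For large $L$ this proves property c.

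To obtain property a, let a binary covariate select $f_\phi$ or $f_\nu$, and take every $F_k$ to be the corresponding point mass.

**Step 5. The rate.** For $K\le n^A$, the two joint laws of all summaries are within $1/n$ in total variation. Every estimator therefore errs by at least $\theta_1/2$ with probability at least $(1-1/n)/2$ under one of them. The normal location model gives the lower bound $N^{-1/2}$. The upper bound in (3.1) is Theorem 1 for $m\ge2$, and follows from Lemma 1(b) for $m=1$. ∎

## Appendix C

We draw the workers' designs independently from a prior. The prior will make a report almost symmetric about zero although the true parameter is not zero. Reflection then produces a second parameter value with almost the same reports.

### Appendix C.1: A Family of Designs

Let $\rho(y,z)$ be the negative log-probability of $y$ at linear predictor $z$, and let $\rho_j$ be its $j$th derivative in $z$. For both links, $\rho_1\ne0$ and $\rho_2>0$. For vectors $t,\alpha$ and a symmetric matrix $\beta$, put
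$$\varphi_{z,x}(t,\alpha,\beta)=E_z\exp\{-\rho_1(Y,z+x^\top t)\,x^\top\alpha-\rho_2(Y,z+x^\top t)\,x^\top\beta x\}.$$
Expand $\varphi_{z,x}(\epsilon u,\epsilon\alpha,\epsilon^2\beta)\sim1+\sum_w\epsilon^wA_w(z,x)$. Regard $A_w$ as a polynomial in
$$u,\qquad a=\alpha-u,\qquad b=\beta+uu^\top/2 .$$
It has *weight* $w$ when $u,a,b$ have weights $1,1,2$. It is also homogeneous of degree $w$ in $x$. Write $u_x=x^\top u$, $a_x=x^\top a$ and $b_x=x^\top bx$.

For scalar $t$,
$$t\rho_1(z+t)-\tfrac12t^2\rho_2(z+t)=\rho(z+t)-\rho(z)-\Big(\frac{t^3\rho_3}6+\frac{t^4\rho_4}8+\frac{t^5\rho_5}{20}+\cdots\Big).$$
The difference $\rho(z+t)-\rho(z)$ changes $E_z$ into $E_{z+t}$. It follows that $A_1=0$ and $A_2=\iota(a_x^2/2-b_x)$, where $\iota=E_z\rho_1^2$. Apart from terms odd in $a$,
$$\begin{aligned}
A_3&=\kappa_3u_x^3+\iota'u_x(a_x^2/2-b_x),\\
A_5&=\kappa_5u_x^5+u_x^3(\text{a combination of }a_x^2,b_x)+u_x\big(\mu_1'a_x^4/24-\mu_2'a_x^2b_x/2+\mu_3'b_x^2/2\big).
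\end{aligned}\tag{C.1}$$
Here $(\mu_1,\mu_2,\mu_3)=E_z(\rho_1^4,\rho_1^2\rho_2,\rho_2^2)$, and $\kappa_w(z)$ is the coefficient of $u_x^w$ in $A_w$:
$$\kappa_3=E_z\frac{\rho_3}6,\qquad\kappa_4=E_z\Big(\frac{\rho_4}8-\frac{\rho_1\rho_3}6\Big),\qquad\kappa_5=E_z\Big(\frac{\rho_5}{20}-\frac{\rho_1\rho_4}8+\frac{(\rho_1^2-\rho_2)\rho_3}{12}\Big).$$

**Lemma 3.** *For both links, none of $\kappa_3,\kappa_4,\kappa_5$ and $3\kappa_3-\iota'$ vanishes identically. For the probit link, $\kappa_3,\iota'$ are linearly independent, and so are $\kappa_5,\mu_1',\mu_2',\mu_3'$.*

*Proof.* For the logistic link, $(\kappa_3,\kappa_4,\kappa_5)=(\iota'/6,\iota''/8,\iota'''/20)$.

For the probit link, put $\lambda=\Phi'/\Phi$ and $g_j=\Phi\lambda^j$. By Picard's theorem and $\Phi(-z)=1-\Phi(z)$, the function $\Phi$ has infinitely many complex zeros, and they are simple. At each of them $g_j$ has a pole of order $j-1$. Hence $g_2,g_3,\dots$ are linearly independent over the polynomials, modulo functions that are regular at these zeros. The contributions of $y=0$ are regular there.

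For $y=1$, the relation $\lambda'=-z\lambda-\lambda^2$ gives
$$\rho_1=-\lambda,\qquad\rho_2=z\lambda+\lambda^2,\qquad\rho_3=(1-z^2)\lambda-3z\lambda^2-2\lambda^3,$$
$$\rho_4=(z^3-3z)\lambda+(7z^2-4)\lambda^2+12z\lambda^3+6\lambda^4 .$$
The coefficient of $\lambda^2$ in $\rho_5$ is $25z-15z^3$. Also $g_j'=-jzg_j-(j-1)g_{j+1}$. Modulo regular functions,
$$6\kappa_3=-3zg_2-2g_3,\qquad\iota'=-2zg_2-g_3,$$
so these two are independent. The coefficient of $g_4$ in $\kappa_4$ is $5/12$.

Finally, $\mu_1=g_4$, $\mu_2=zg_3+g_4$ and $\mu_3=z^2g_2+2zg_3+g_4$. Among $\kappa_5,\mu_1',\mu_2',\mu_3'$, only $\kappa_5$ and $\mu_3'$ contain $g_2$. Their coefficients $(19z-13z^3)/24$ and $2z-2z^3$ are not proportional. Of the other two, only $\mu_2'$ contains $g_3$, and $\mu_1'\ne0$. ∎

Let $\mathcal K_w$ be the span of the polynomials $A_w(z,x)$ over all $(z,x)$. The map
$$e\mapsto\int(1,A_2,\dots,A_5)\,e\,dF_0$$
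takes the smooth functions of $(z,x)$ onto $\mathbb R\oplus\mathcal K_2\oplus\dots\oplus\mathcal K_5$. Indeed, a functional annihilating the range gives an analytic identity in $(z,x)$, and homogeneity in $x$ separates its components.

Choose bases of $\mathcal K_3,\mathcal K_4,\mathcal K_5$, and list their elements as $D_l$, with weights $w_l$. Let $v_l$ be a preimage of $D_l$. By symmetrization we may give $v_l$ the parity $(-1)^{w_l}$ in $x$. For a symmetric matrix $H$, let $v_H$ be an even preimage of $a^\top Ha/2-\operatorname{tr}(bH)$, chosen linearly in $H$. With $H_0=\int\iota\,xx^\top dF_0$, define
$$dF_{H,\zeta}=\Big(1+v_{H-H_0}+\sum_l\zeta_lv_l\Big)dF_0 .$$
Let $H$ range over a small ball $\{\omega>0\}$, where $\omega(H)=c_1^2-\|H-H_0\|_F^2$. Let $\zeta$ range over a small cube centered at zero. Then $F_{H,\zeta}$ is a probability law within $\delta/2$ of $F_0$, with information matrix $H$.

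When the true parameter is $\theta$, a worker's design is specified by $(O+X^\top\theta,X)\sim F_{H,\zeta}$. For small $\theta$ this design belongs to $\mathcal F_\delta$.

### Appendix C.2: The Law of a Report to All Orders

Let $\mathcal C$ consist of the functions $e^{-1/\omega}\omega^{-j}g$, where $j\ge0$ and $g$ is smooth on the closed ball, extended by zero. This class is closed under sums, derivatives and multiplication by smooth functions.

Let $P_\gamma(\zeta)$ be the product Legendre polynomials on the cube, scaled so that $P_\gamma\zeta^\gamma$ has mean $\gamma!$ under the uniform law. A *signed prior* is a finite sum $\varrho=\sum_\gamma k_\gamma(H)P_\gamma(\zeta)$ with $k_\gamma\in\mathcal C$. It is a density with respect to $dH$ times the uniform law of $\zeta$. The base prior is the probability density $\pi_0(H)\propto e^{-1/\omega}$.

Let $Q_\varrho$ be the $\varrho$-mixture of the laws of $(U,J)$, where $U=\sqrt n(\hat\theta-\theta)$. Let $\phi_h$ be the $N(0,h^{-1})$ density. Denote by $\mathcal V_d$ the span of the functions $k(h)u^\gamma\phi_h(u)$ with $k\in\mathcal C$, $|\gamma|\le d$ and $|\gamma|\equiv d\pmod 2$. For a polynomial $D(u,a,b)$, put
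$$\langle D,k\rangle=\det(h)\,e^{-u^\top hu/2}\,D(u,\partial_g,\partial_h)\{k(h)\,\mathsf N(g;0,h)\}\big|_{g=0},\tag{C.2}$$
where $\mathsf N(\cdot\,;\mu,h)$ is the $N(\mu,h)$ density. Terms odd in $a$ contribute nothing, and $\langle u^\gamma,k\rangle=k\,u^\gamma\phi_h$. Finally, write $\varphi=\int\varphi_{z,x}\,dF_{H,\zeta}$ and $\bar A_2=a^\top Ha/2-\operatorname{tr}(bH)$.

**Lemma 4.** *Uniformly for small $\theta$, there is an asymptotic expansion $Q_\varrho\sim\sum_{j\ge0}\epsilon^jq_j$ in total variation, with $q_j\in\mathcal V_{3j}$ free of $\theta$. It is obtained by expanding $\int\varphi(\epsilon u,\epsilon\alpha,\epsilon^2\beta)^n\varrho$ in powers of $\epsilon$, and replacing each term $\int k(H)De^{\bar A_2}dH$ by $\langle D,k\rangle$.*

*Proof.* **Step 1. An exact density.** Put $G(u)=\sqrt n\nabla\mathcal L(\theta+\epsilon u)$ and $J(u)=\nabla G(u)$. For purely imaginary $\alpha,\beta$,
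$$E\exp\{-\alpha^\top G(u)-\operatorname{tr}\beta J(u)\}=\varphi(\epsilon u,\epsilon\alpha,\epsilon^2\beta)^n .$$
We use van der Corput's estimate (Stein and Wainger, 2001, Section 2). It states that $|\int e^{iP}\chi|\le C\|P\|^{-1/2}\|\chi\|_{C^1}$ for a real quadratic $P$ and $\chi$ supported in a fixed ball. Here $\|P\|$ is the size of the nonconstant coefficients.

In $\varphi(t,\alpha,\beta)$, substitute $z'=z+x^\top t$ and integrate over $x$ first. Since $\rho_1$ and $\rho_2$ do not vanish, this gives $|\varphi|\le C(\|\alpha\|+\|\beta\|)^{-1/2}$. Every characteristic function satisfies $1-|\varphi(2\,\cdot)|^2\le4(1-|\varphi|^2)$, which transfers the bound to small arguments. Uniformly in $H$, $\zeta$ and small $t$, we obtain
$$|\varphi(t,\alpha,\beta)|\le\{1+c(\|\alpha\|^2+\|\beta\|^2)\}^{-1/4}.\tag{C.3}$$
So for large $n$, the mixed law of $(G(u),J(u))$ has a bounded, jointly continuous density $p_u(g,h)$.

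The loss is strictly convex almost surely, so $G$ is a diffeomorphism onto its image. Let $\chi$ be a test function and $\kappa$ an approximate identity. Then
$$\int\chi(u,J(u))\det J(u)\,\kappa(G(u))\,du$$
is bounded by $\sup|\chi|$ and converges to the value of $\chi$ at the root of $G$, or to zero if there is no root. Taking expectations shows that $Q_\varrho$ has density $\det(h)\,p_u(0,h)$ on $\|u\|<\log n$.

The remaining mass is negligible. Indeed, $\|U\|\le C\|G(0)\|$ off an exponentially rare event, and Hoeffding's inequality applies to $G(0)$. Since $J$ is bounded, it suffices to expand $p_u(0,h)$ uniformly on $\|u\|<\log n$.

**Step 2. Large frequencies.** By (C.3), the region $\|\alpha\|+\epsilon\|\beta\|\ge\log n$ contributes negligibly to the inversion integral. In its complement, Taylor's theorem gives
$$n\log\varphi=-\operatorname{tr}(\beta H)+R,$$
where $R$ and all its $H$-derivatives are $O(\log^2n)$, and $|e^R|\le1$. Integrating by parts $j$ times in $H$ bounds $\int\varphi^n\varrho$ by $O\{(\log^2n/\|\beta\|)^j\}$. Hence the region $\|\beta\|\ge n^{1/100}$ is also negligible.

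**Step 3. Expansion.** In the remaining region,
$$\varphi^n=e^{\bar A_2}\sum_{j\le L}\epsilon^jB_j+O\{(\epsilon n^{3/100})^{L+1}\}.$$
The monomials of $B_j$ have weight at most $3j$ and congruent to $j$ modulo two. The terms can be integrated over all frequencies with negligible error, by Gaussian decay in $\alpha$ and the same integration by parts.

The inverse transform of $\int k(H)e^{\bar A_2}dH$ is
$$k(h)\,\mathsf N(g;hu,h)=e^{g^\top u-u^\top hu/2}\,k(h)\,\mathsf N(g;0,h).$$
Multiplication by $\alpha$ and $\beta$ becomes $\partial_g$ and $\partial_h$. Thus $a$ and $b$ act as these derivatives on $k(h)\mathsf N(g;0,h)$ alone, which gives (C.2). Only even powers of $a$ survive, so $q_j\in\mathcal V_{3j}$. Since $L$ is arbitrary, the expansion holds to all orders. ∎

We record two consequences. First, $\pi_0$ is invariant under $X\mapsto-X$. So $Q_{\pi_0}$ has no terms of odd order, and its leading term is $\pi_0(h)\phi_h(u)$.

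Second, $\varphi$ is affine in $\zeta$, and the coefficient of $\zeta_l$ in $n\varphi$ is
$$\epsilon^{w_l-2}D_l+\sum_{w\ge6}\epsilon^{w-2}(\text{a polynomial of weight }w).\tag{C.4}$$
The polynomial $P_\gamma$ is orthogonal to $\zeta^{\gamma'}$ unless $\gamma'\ge\gamma$ coordinatewise. Therefore
$$Q_{kP_\gamma}=\epsilon^{\sum_l\gamma_l(w_l-2)}\Big\langle\prod_lD_l^{\gamma_l},k\Big\rangle+\text{terms of higher order}.\tag{C.5}$$

### Appendix C.3: Terms That the Prior Can Cancel

Say that $q$ is *attainable at order $j$* if the expansion of some $Q_\varrho$ starts with $\epsilon^jq$. Here $\varrho$ must have no $P_0$ component, and it may depend polynomially on $\epsilon^2$. Attainable functions form a linear space, and they remain attainable at order $j+2$.

Write $q\simeq q'$ if the two signed measures have the same image under $(u,h)\mapsto(u_1,(h^{-1})_{11})$.

**Lemma 5.** *Let $j$ be odd and $q\in\mathcal V_{3j}$.*

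*(a) For the probit link, $q$ is attainable at order $j$ if $j\ge3$, or if $j=1$ and $q$ has only cubic terms in $u$.*

*(b) For either link and $p\ge2$, some $q'\simeq q$ is attainable at order $j$.*

*Proof.* **Step 1. Reduction to linear terms.** By Lemma 3, the polynomials $D(u,0,0)$ with $D\in\mathcal K_w$ include all forms of degree $w$, for $w=3,4,5$.

An odd number $d\in[3,3j]$ is a sum of $\lfloor d/3\rfloor$ numbers from $\{3,4,5\}$. The corresponding order $d-2\lfloor d/3\rfloor$ in (C.5) is odd and at most $j$. So any term $k(h)u^\gamma\phi_h$ of degree $d$ is attainable at order $j$, up to an element of $\mathcal V_{d-2}$. By downward induction, it suffices to treat $q\in\mathcal V_1$ and the cubic case of (a).

The heat equation for $\mathsf N$ turns (C.1) into
$$\langle A_3(z,x),k\rangle=(\kappa_3ku_x^3-\iota'u_x\partial_xk)\,\phi_h,\tag{C.6}$$
where $\partial_x$ differentiates in $h$ along $xx^\top$.

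**Step 2. Part (a).** By Lemma 3, a finite combination over $z$ makes $(\kappa_3,\iota')=(1,0)$. So (C.6) gives all cubic terms at order one.

Another combination makes $(\kappa_5,\mu_1',\mu_2',\mu_3')=(0,24,0,0)$. With $x=e_i$, it gives an element $D_i^*\in\mathcal K_5$ of degree at most four in $u$, and
$$\langle D_i^*,k\rangle=3\{(h^{-1})_{ii}\}^2k\,u_i\,\phi_h+\text{cubic terms}.\tag{C.7}$$
Hence all of $\mathcal V_1$ is attainable at order three.

**Step 3. Part (b).** Put $\sigma=(h^{-1})_{11}$. Under $\phi_h$ and given $u_1$, the variable $u_x$ is normal with mean $\xi_xu_1$ and variance $\Gamma_x$, where
$$\xi_x=x^\top h^{-1}e_1/\sigma,\qquad\Gamma_x=x^\top h^{-1}x-\sigma\xi_x^2 .$$
In particular $ku_x\phi_h\simeq k\xi_xu_1\phi_h$, so it suffices to attain $ku_1\phi_h$ up to $\simeq$.

Direct differentiation gives $\partial_x\sigma=-\sigma^2\xi_x^2$ and $\partial_x\xi_x=-\xi_x\Gamma_x$. For a test function $\chi(u_1,\sigma)$, put $\chi_i(\sigma)=\int\chi u_1^i\phi_h\,du$. After integration by parts, the integral of $\chi$ against (C.6) is
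$$\int k\big\{\xi_x^3(\kappa_3\chi_3-\iota'\sigma^2\chi_1')+(3\kappa_3-\iota')\xi_x\Gamma_x\chi_1\big\}\,dh .$$
Fix $z$ with $3\kappa_3\ne\iota'$. At $e_1$ we have $\xi_{e_1}=1$ and $\Gamma_{e_1}=0$. At $x=e_1+c_2e_2$ with $c_2>0$ small, $\xi_x\Gamma_x$ is positive on the closed ball. Set $\tilde k=k/\{(3\kappa_3-\iota')\xi_x\Gamma_x\}\in\mathcal C$. Then
$$\langle A_3(z,x),\tilde k\rangle-\langle A_3(z,e_1),\xi_x^3\tilde k\rangle\simeq k\,u_1\phi_h,$$
and the left side is attainable at order one. ∎

### Appendix C.4: Proof of Theorem 3

Take $\theta=\tau\epsilon^4e_1$ with a small fixed $\tau>0$. The law of $(\sqrt n\,\hat\theta,J)$ has the expansion $\mathsf SQ_\varrho$, where $\mathsf S=\exp(-\tau\epsilon^3\partial_{u_1})$ is the shift operator. Its part that is odd in $u$ consists exactly of the terms of odd order. We cancel these terms.

**Step 1. The first correction.** The first odd term of $\mathsf SQ_{\pi_0}$ is $\epsilon^3\tau\pi_0\sum_ih_{1i}u_i\phi_h$. Include $D_1^*,\dots,D_p^*$ in the basis of $\mathcal K_5$, and let $P_i^*$ be the corresponding linear Legendre polynomials. Put
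$$\varrho^*=-\tau\pi_0\sum_i\frac{H_{1i}}{3\{(H^{-1})_{ii}\}^2}\,P_i^* .$$
Then $|\varrho^*|\le\pi_0/2$ for small $\tau$, and this choice of $\tau$ does not depend on $A$. By (C.7), the expansion $\mathsf SQ_{\pi_0+\varrho^*}$ has no term of order one, and its term of order three is purely cubic.

Moreover, its term of odd order $j$ lies in $\mathcal V_{3(j-2)}$. To see this, note first that each power of $\epsilon^3\partial_{u_1}$ raises the order by three and the degree by only one. Next, every term of $Q_{\varrho^*}$ contains a factor (C.4) with $D_l=D_i^*$. The part of order $j'$ of this factor has degree at most $3j'-5$ in $u$. The total degree at order $j$ is thus at most $3j-5$, and parity lowers this to $3j-6$.

**Step 2. Further corrections.** Suppose the first remaining odd term has order $j+2$. Its coefficient lies in $\mathcal V_{3j}$, and it is purely cubic if $j=1$. By Lemma 5(a), some $\varrho$ attains it at order $j$. Subtract $\epsilon^2\varrho$ from the prior. This removes the term, and Lemma 4 shows that the degree bound of Step 1 is preserved.

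We may take $A$ to be an integer. After finitely many corrections, the odd part is $O(\epsilon^{2A+2})$ in total variation. The prior has total mass one and the form
$$\pi_n=\pi_0+\varrho^*+\epsilon^2\varrho_n,\qquad|\varrho_n|\le C\omega^{-L}\pi_0,$$
for some fixed $L$. It can be negative only where $\omega^L\le2C\epsilon^2$, and $\omega^{-L}e^{-1/\omega}$ is negligible there. We replace $\pi_n$ by its normalized positive part, which changes the law of the report negligibly.

**Step 3. Reflection.** Draw the $K$ designs independently from this prior. The map $(\theta,X)\mapsto(-\theta,-X)$ preserves $\mathcal F_\delta$. It changes the sign of $\hat\theta_k$ and leaves $J_k$ unchanged.

We thus have two mixtures, with true values $\pm\tau n^{-2}e_1$. The joint laws of the reports under them differ by $O(K\epsilon^{2A+2})=O(1/n)$. Under one of them, $T$ errs by at least $\tau n^{-2}$ with probability at least $1/2-O(1/n)$. The supremum over designs is at least this average, so the theorem holds with $c_0=\tau$. ∎

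### Appendix C.5: Proof of Theorem 4

Take $\theta=\lambda\epsilon^2e_1$ with $\lambda=n^{-\gamma_0}$. The shift operator is now $\mathsf S=\exp(-\lambda\epsilon\partial_{u_1})$. Treat $\lambda$ as an indeterminate. The coefficient of order $j$ in $\mathsf SQ_{\pi_0}$ is a polynomial in $\lambda$ with values in $\mathcal V_{3j}$. For odd $j$, it has no constant term.

For $j=1,3,\dots,2A+1$ in turn, apply Lemma 5(b) to each power of $\lambda$ in the current coefficient of order $j$. Subtract the resulting signed priors, multiplied by those powers. This makes the coefficient $\simeq0$ and leaves lower orders unchanged. It also preserves the form of the higher coefficients just described.

The odd part of the law of $(\hat\theta_{k,1},(J_k^{-1})_{11})$ is then $O(\epsilon^{2A+2})$. The prior is $\pi_0+\lambda\varrho_n$ with $|\varrho_n|\le C\omega^{-L}\pi_0$, so its negative part is negligible as before. The reflection argument of Appendix C.4 gives two mixtures with $\theta_{0,1}=\pm n^{-1-\gamma_0}$, under which the joint laws of these reports differ by $O(1/n)$. This completes the proof. ∎
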